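# The Size of Descriptions of the Fundamental Cone of Codes over $\mathbb F_q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph-cover pseudocodewords of a linear code generate its fundamental cone. Over $\mathbb F_2$ and $\mathbb F_3$, this cone is cut out by a short list of inequalities. Over $\mathbb F_q$, the standard exact description uses auxiliary variables and about $q^2$ inequalities for each check of bounded degree. We prove that the exponent two is optimal in every characteristic, even if semidefinite constraints are allowed.

More precisely, consider any parity-check matrix with $m$ rows, bounded row and column weights, rows of weight at least three, no zero columns and no four-cycles. The smallest linear description and the smallest semidefinite description of its fundamental cone both have size $m\,q^{2-o(1)}$ as $q\to\infty$. The lower bound also holds for the fundamental polytope, and for relaxations whose relative error at each check is at most a small absolute constant.

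## I. Introduction

The linear-programming (LP) decoder minimizes a linear cost over the fundamental polytope of a parity-check matrix [1], [2], [3]. The rational points of this polytope are the normalized graph-cover pseudocodewords. Whether the decoder returns the zero word depends only on the cone that they generate, the *fundamental cone*.

Koetter, Li, Vontobel and Walker characterized this cone for binary codes [4]. Skachek did so for ternary codes, and pointed out that the description becomes more complicated as the field grows [5]. Complete lists of inequalities for the polytope of one check are known for $q=3$ [6] and, in the language of phylogenetics, for $q=4$ [7]. Rosnes and Helmling conjectured such lists for $q=5$ and $q=7$ [6]. For arbitrary $q$, auxiliary variables give a description with $O(dq^2)$ inequalities for a check of degree $d$ [3].

There are reasons to hope for a shorter description. In belief propagation, the Fourier transform reduces the cost of a check of bounded degree from $q^2$ to $q\log q$ [8]. In characteristic two, LP decoding has relaxations with $O(q)$ inequalities for each such check [9], [10]. Can a similar saving be achieved without enlarging the cone?

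We show that it cannot. For every prime power $q$, any linear or semidefinite description of the cone of a single check of degree at least three has size at least
$$q^2\,2^{-C\sqrt{\log q}},$$
where $C$ is an absolute constant. The same holds for relaxations with relative error at most $10^{-6}$ (Theorem 5.1). For low-density matrices with rows of weight at least three and no four-cycles, the bound adds up over a constant fraction of the checks (Theorem 5.2). The constant $C$ is large, so these are asymptotic results. They concern the size of descriptions, and do not limit the running time of iterative approximation algorithms such as [11].

We use the factorization method of Yannakakis [12] and of Gouveia, Parrilo and Thomas [13]. Superpolynomial semidefinite lower bounds for other polytopes were proved in [14], and exponential ones recently in [15], [16]. Those bounds leave a constant in the exponent unspecified, whereas our question lies entirely between $q$ and $q^2$. Sharp exponents for *linear* descriptions of some other polytopes appear in [17], [18]. We know of no earlier semidefinite lower bound for the fundamental cone that is superlinear in $q$.

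The proof hashes the field to a much smaller group and averages a hypothetical factorization over the hash cells. Any power saving over $q^2$ makes the averaged factors small, with norm not much larger than the order of the group. On the other hand, a construction from fast matrix multiplication [19] places many more triangles in the group than it has elements. We show that the norm must be almost as large as the number of these triangles.

## II. Definitions and Settings

Let $\mathbb F=\mathbb F_q$, and let $H$ be an $m\times n$ matrix over $\mathbb F$ with no zero column. Denote its $j$-th row by $H_j$ and the support of that row by $\mathcal I_j$. The Tanner graph joins check $j$ to each position in $\mathcal I_j$.

We consider real matrices $F=(f_i^{(\alpha)})$, where $\alpha\in\mathbb F\setminus\{0\}$ and $1\le i\le n$. For $c\in\mathbb F^n$, let $E(c)$ be the matrix whose entry $(\alpha,i)$ is one if $c_i=\alpha$, and zero otherwise.

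**Definition 2.1.** Let $\mathcal P(H_j)$ and $\mathcal K(H_j)$ be the convex hull and the conic hull of $\{E(c):cH_j^T=0\}$. The *fundamental polytope* and the *fundamental cone* are
$$\mathcal P(H)=\bigcap_j\mathcal P(H_j),\qquad \mathcal K(H)=\bigcap_j\mathcal K(H_j).$$

Every $\mathcal P(H_j)$ contains the origin, so $\mathcal K(H)$ is the conic hull of $\mathcal P(H)$. For the connection with graph covers, see [3].

**Definition 2.2.** Let $|F|_j$ be the sum of the absolute values of the entries of $F$ in the columns $\mathcal I_j$. The set $\mathcal K^\delta(H)$ consists of the nonnegative $F$ such that, for every $j$, some $F'\in\mathcal K(H_j)$ satisfies $|F-F'|_j\le\delta|F|_j$. Throughout the paper, $\delta=10^{-6}$.

Write $\mathcal S^r_+$ for the cone of real positive semidefinite $r\times r$ matrices, and $\preceq$ for the corresponding order.

**Definition 2.3.** A *semidefinite description of size $r$* of a set $\mathcal Q$ is a representation $\mathcal Q=\pi(\mathcal S^r_+\cap\mathcal L)$, where $\mathcal L$ is an affine space and $\pi$ is a linear map. A *linear description of size $r$* uses $r$ linear inequalities, together with any number of equations and auxiliary variables.

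For a set containing no line, a linear description of size $r$ gives a semidefinite one of size at most $r+1$, by placing the slack variables on a diagonal.

**Definition 2.4.** For a nonnegative matrix $M$, $\operatorname{rank}_{\rm psd}M$ is the least $r$ such that $M_{wv}=\operatorname{tr}(A_wB_v)$ for some $A_w,B_v\in\mathcal S^r_+$.

We use $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean length of a vector, and $[h]$ for $\{1,\dots,h\}$. The symbol $\log$ denotes the binary logarithm. All implied constants are absolute.

## III. Known Results

Besides nonnegativity, a check of degree $d$ contributes $d$ inequalities to the binary cone [4], and $d(d+1)$ to the ternary cone [5]. For general $q$, we have the following trellis form of the cascaded description in [3].

**Theorem 3.1.** *Both $\mathcal P(H)$ and $\mathcal K(H)$ have linear descriptions of size at most $q^2\sum_j|\mathcal I_j|$.*

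Indeed, the local codewords of check $j$ are the paths in a trellis whose states are the partial syndromes. This trellis has at most $q^2|\mathcal I_j|$ edges. Its unit flows project onto the local polytope, and its nonnegative flows onto the local cone.

We will use two further results.

**Theorem 3.2** ([13]; [20, Theorems 3.3 and 2.10]).

1. *Suppose that $\mathcal Q$ has a semidefinite description of size $r$. Take finitely many affine functions that are nonnegative on $\mathcal Q$, and finitely many points of $\mathcal Q$. The matrix of the values of these functions at these points has psd rank at most $r$.*
2. *The psd rank of a block-diagonal matrix is the sum of the psd ranks of its blocks.*

**Theorem 3.3** (Matrix Bernstein inequality, [21, Theorem 6.1.1]). *Let $X_i$ be finitely many independent symmetric $\nu\times\nu$ random matrices with mean zero and norm at most $b$. Put $v=\|\sum_i\mathbb EX_i^2\|$. Then*
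$$\mathbb E\Big\|\sum_iX_i\Big\|\le\sqrt{2v\ln(2\nu)}+\tfrac13\,b\ln(2\nu).$$

## IV. A Check of Degree Three

In this section, we study the check $x+y+z=0$.

**Definition 4.1.** A triple $w=(w_1,w_2,w_3)$ of functions $\mathbb F\to\{-8,-7,\dots,24\}$ is *admissible* if each function vanishes at zero and
$$w_1(x)+w_2(y)+w_3(z)\ge0\quad\text{whenever }x+y+z=0.$$
The matrix $M_q$ has a row for each admissible $w$ and a column for each $(x,y)\in\mathbb F^2$. Its entries are
$$w_1(x)+w_2(y)+w_3(z)+24\delta\operatorname{wt}(x,y,z),\qquad z=-x-y,$$
where $\operatorname{wt}$ is the Hamming weight.

The last term is less than $10^{-4}$, and all entries lie in $[0,73]$.

**Example 4.1.** For $q=3$, list the values of each function at $0,1,2$. The triple $w_1=(0,-2,-1)$, $w_2=w_3=(0,1,2)$ is admissible. It is one of the inequalities of [5].

Our goal is a lower bound on $\operatorname{rank}_{\rm psd}M_q$. We begin with a rescaling in the spirit of [22], based on John's determinant argument.

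**Lemma 4.1.** *Let $r=\operatorname{rank}_{\rm psd}M_q$. There is a factorization of size $r$ with*
$$q^{-2}\sum_{x,y}B_{x,y}\preceq I,\qquad \|B_{x,y}\|\le r,\qquad \operatorname{tr}A_w\le146.$$

*Proof.* In a factorization of least size, $\sum B_{x,y}$ is nonsingular. Choose a probability vector $\mu$ that maximizes the determinant of
$$S=q^{-2}\sum B_{x,y}+B_\mu,\qquad B_\mu=\sum\mu_{x,y}B_{x,y}.$$
Differentiating towards a point mass gives $\operatorname{tr}(S^{-1}B_{x,y})\le\operatorname{tr}(S^{-1}B_\mu)\le r$. Replace $B_{x,y}$ by $S^{-1/2}B_{x,y}S^{-1/2}$ and $A_w$ by $S^{1/2}A_wS^{1/2}$. The first two bounds follow. The new trace of $A_w$ is a sum of two averages of entries of $M_q$, which gives the third. ∎

### A. An inequality on five colors

Let $\Sigma=\{0,1,2,3,4\}$. Define the following tables, with rows and columns indexed by $\Sigma$ and with $*$ standing for $24$:
$$W_{12}=\begin{pmatrix}2&-1&*&*&-4\\-1&2&-1&*&*\\ *&-1&2&-1&*\\ *&*&-1&2&-1\\8&*&*&-1&2\end{pmatrix},\qquad
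W_{13}=\begin{pmatrix}2&-1&*&*&-2\\-1&2&-1&*&*\\ *&-1&2&-1&*\\-1&*&-1&2&*\\2&*&*&-1&-8\end{pmatrix}.$$
Let $W_{23}$ agree with $W_{13}$, except that $W_{23}(0,4)=0$ and $W_{23}(4,4)=6$. For $a\in\Sigma^3$, put
$$\varphi(a)=W_{12}(a_1,a_2)+W_{23}(a_2,a_3)+W_{13}(a_1,a_3).$$

A *box* is a product of three two-element subsets of $\Sigma$. The *alternating sum* of a function over a box is the signed sum of its eight values, in which points that differ in one coordinate have opposite signs. It vanishes for any function that is independent of one of the coordinates.

The next lemma uses an inequality with two different positive slacks to obstruct a sum of squares. This principle is familiar from [23].

**Lemma 4.2.** *The function $\varphi$ is nonnegative. If $v$ maps $\Sigma^3$ to a Euclidean space and*
$$0\le|v(a)|^2-\varphi(a)\le10^{-4}\quad\text{for all }a,$$
*then the alternating sum of $v$ over some box has length greater than $1/5$.*

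*Proof.* If a starred entry occurs in $\varphi(a)$, then $\varphi(a)\ge24-16$. By inspection, the other points form the union of the five boxes
$$\{0,1\}^3,\quad\{1,2\}^3,\quad\{2,3\}^3,\quad\{3,4\}^2\times\{3,0\},\quad\{0,4\}^3.$$
On this union, $\varphi$ equals $6$ at $p_i=(i,i,i)$ for $0\le i\le3$ and at $p_4=(4,4,0)$. It equals $12$ at $p_5=(4,0,0)$, and zero elsewhere.

Suppose that all five alternating sums have length at most $0.2$. At the zeros of $\varphi$ we have $|v|\le0.01$. The first four boxes have opposite corners $p_i,p_{i+1}$, so
$$|v(p_i)-v(p_{i+1})|\le0.26\qquad(0\le i\le3).$$
The fifth box gives $|v(p_0)+v(p_4)-v(p_5)|\le0.25$. Hence $|2v(p_0)-v(p_5)|\le1.29$. But this length is at least $2\sqrt6-\sqrt{12.0001}>1.4$. ∎

### B. Averaging over color classes

**Lemma 4.3.** *Let $G$ be the average of $N$ independent random matrices $\Gamma_i\in\mathcal S_+^\nu$ of norm at most one, and let $\bar G=\mathbb EG$. Then*
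$$\mathbb E\|G^{1/2}-\bar G^{1/2}\|=O\big(N^{-1/2}\log^{3/2}(2\nu N)\big).$$

*Proof.* The integral representation of the square root gives
$$G^{1/2}-\bar G^{1/2}=\frac1\pi\int_0^\infty D_t\,\frac{dt}{\sqrt t},\qquad D_t=t(\bar G+tI)^{-1}-t(G+tI)^{-1}.$$
Both terms of $D_t$ lie between $0$ and $I$, so $\|D_t\|\le1$. Put $V=(\bar G+tI)^{-1/2}$ and $Y=V(G-\bar G)V$. Then
$$D_t=tV\big(I-(I+Y)^{-1}\big)V.$$
This gives $\|D_t\|\le2\|Y\|$ when $\|Y\|\le1/2$. The same bound holds otherwise, since $\|D_t\|\le1$.

The matrix $Y$ is the sum of the independent matrices $X_i=V(\Gamma_i-\mathbb E\Gamma_i)V/N$. They satisfy $\|X_i\|\le1/(Nt)$ and
$$\sum_i\mathbb EX_i^2\preceq\frac1{N^2}\sum_i\mathbb E(V\Gamma_iV)^2\preceq\frac{V\bar GV}{Nt}\preceq\frac{I}{Nt(1+t)}.$$
With $\eta=\ln(2\nu)/N$, Theorem 3.3 yields
$$\mathbb E\|D_t\|\le2\sqrt{\frac{2\eta}{t(1+t)}}+\frac{2\eta}{3t}.$$
Use this bound for $t\ge\eta$, and $\|D_t\|\le1$ for $t<\eta$. The resulting integral is $O(\sqrt\eta\,\log(2+1/\eta))$, as required. ∎

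**Lemma 4.4.** *Let $\Omega=\Omega_1\times\Omega_2\times\Omega_3$, where each $|\Omega_l|$ is a positive multiple of five. Let $B(\omega)\in\mathcal S^r_+$, $\omega\in\Omega$, have norm at most $\beta$. Suppose that for every three colorings $\chi_l:\Omega_l\to\Sigma$ there is $A\in\mathcal S^r_+$ with $\operatorname{tr}A\le146$ and*
$$0\le\operatorname{tr}(AB(\omega))-\varphi\big(\chi_1(\omega_1),\chi_2(\omega_2),\chi_3(\omega_3)\big)\le10^{-4}$$
*for all $\omega$. Then $|\Omega|=O\big(\beta\log^9(r|\Omega|)\big)$.*

*Proof.* Put $L=\log(r|\Omega|)$, and note that $\beta>0$. For a function $R$ on $\Sigma^l$, let $\nabla_iR(a)=R(a)-R(a')$, where $a'$ is obtained from $a$ by setting its $i$-th coordinate to zero. Write $\nabla=\nabla_1\cdots\nabla_l$.

For $l=0,1,2,3$, we construct colorings $\chi_1,\dots,\chi_l$, each with five classes of equal size. For each $\omega\in\Omega_{l+1}\times\dots\times\Omega_3$, we also construct matrices $R_\omega(a)$, $a\in\Sigma^l$, of a common shape with $r$ columns. They will have two properties.

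1. $R_\omega(a)^TR_\omega(a)$ is the average of $B(\omega_1,\dots,\omega_l,\omega)$ over all choices with $\chi_i(\omega_i)=a_i$ for $i\le l$.
2. $\|\nabla R_\omega(a)\|^2\le\beta_l$, where $\beta_l=\beta\prod_{i\le l}(C_1L^3/|\Omega_i|)$ and $C_1$ is an absolute constant.

For $l=0$, take $R_\omega=B(\omega)^{1/2}$. Suppose that stage $l\le2$ is complete. Write its indices as $(\xi,\omega)$, where $\xi\in\Omega_{l+1}$.

*Choice of the coloring.* Form $T_{\xi,\omega}$ by placing the $5^l$ matrices $\nabla R_{\xi,\omega}(a)$ side by side. Then $\|T_{\xi,\omega}\|^2\le25\beta_l$. Let $\Gamma_\xi$ be the block-diagonal matrix with one block $T_{\xi,\omega}^TT_{\xi,\omega}/(25\beta_l)$ for each $\omega$. Its norm is at most one, and its order is at most $25r|\Omega|$.

Split $\Omega_{l+1}$ into $N$ groups of five elements. Color each group by an independent uniform bijection to $\Sigma$. For each color $b$, the average of $\Gamma_\xi$ over that color is an average of $N$ independent matrices. Its expectation does not depend on $b$.

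Let $S_\omega(b)$ be the square root of the average of $T_{\xi,\omega}^TT_{\xi,\omega}$ over the elements $\xi$ of color $b$. Apply Lemma 4.3 to each color and add the five expectations. If $C_1$ is large enough, some coloring $\chi_{l+1}$ satisfies
$$\|S_\omega(b)-S_\omega(0)\|^2\le\beta_{l+1}\quad\text{for all }\omega,b.\tag{1}$$

*Choice of the matrices.* Form $\tilde R_\omega(a,b)$ by stacking the matrices $R_{\xi,\omega}(a)/\sqrt N$ vertically, over all $\xi$ of color $b$. Add zero rows so that all these matrices have the same, sufficiently large, number of rows. They have property 1.

Let $\tilde T_\omega(b)$ consist of the matrices $\nabla_1\cdots\nabla_l\tilde R_\omega(a,b)$, $a\in\Sigma^l$, placed side by side. Then $\tilde T_\omega(b)^T\tilde T_\omega(b)=S_\omega(b)^2$. Hence there is an orthogonal matrix $Q_\omega(b)$ with
$$Q_\omega(b)\tilde T_\omega(b)=\begin{pmatrix}S_\omega(b)\\0\end{pmatrix}.$$
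Set $R_\omega(a,b)=Q_\omega(b)\tilde R_\omega(a,b)$. This preserves property 1. Apart from zero rows, $\nabla R_\omega(a,b)$ is a block of columns of $S_\omega(b)-S_\omega(0)$. Thus (1) gives property 2.

*Conclusion.* At stage three, take the matrix $A$ for the constructed colorings. Put $v(a)=R(a)A^{1/2}$, with the Frobenius norm as length. By property 1, $v$ satisfies the hypothesis of Lemma 4.2.

The function $R-\nabla R$ is a sum of functions that are each independent of some coordinate. So $R$ and $\nabla R$ have the same alternating sums, and every alternating sum of $v$ has length at most $8\sqrt{146\beta_3}$. By Lemma 4.2, $\beta_3=\beta C_1^3L^9/|\Omega|$ is bounded below by a positive absolute constant. ∎

### C. Hashing positive semidefinite matrices

**Definition 4.2.** Let $0<\rho<1$. A *$(\rho,k)$-sample* is an intersection of $k$ independent random subsets of $\mathbb F$, each of which contains the elements of $\mathbb F$ pairwise independently with probability $\rho$.

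We expose the $k$ subsets one at a time, much as in the analysis of scalar linear hashing in [24]. Here the quantity that we follow is the number of large eigenvalues.

**Lemma 4.5.** *Let $P_x\in\mathcal S_+^r$, $x\in\mathbb F$, satisfy $\sum_xP_x\preceq I$ and $\|P_x\|\le\theta$. For a $(\rho,k)$-sample $X$ and an integer $s\ge0$,*
$$\Pr\Big[\Big\|\sum_{x\in X}P_x\Big\|>3^k\rho^{k-s}\Big]\le2^kr\,(\theta\rho^{-k})^{s+1}.$$

*Proof.* Let $G_i$ be the sum of $P_x$ over the intersection of the first $i$ subsets. Let $\mathsf n(G,\tau)$ be the number of eigenvalues of $G$ greater than $\tau$. We claim that, conditionally on the first $i$ subsets and for any $\tau>0$,
$$\mathbb E\,\mathsf n(G_{i+1},3\rho\tau)\le\mathsf n(G_i,\tau)+\frac{\theta}{\rho\tau}\,\mathsf n(G_i,\rho\tau).\tag{2}$$

Let $U$ and $V$ be the spectral subspaces of $G_i$ for the intervals $(\rho\tau,\tau]$ and $[0,\rho\tau]$. A superscript $U$ denotes compression to $U$. Put $Z=(G_{i+1}-\rho G_i)^U$. Pairwise independence gives
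$$\mathbb E\operatorname{tr}Z^2\le\rho\sum_x\operatorname{tr}\big[(P_x^U)^2\big]\le\rho\theta\operatorname{tr}G_i^U\le\rho\theta\tau\dim U,$$
where the sum is over the elements that survived the first $i$ steps.

Let $U'\subseteq U$ be spanned by the eigenvectors of $Z$ with eigenvalue at most $\rho\tau$. Its expected codimension in $U$ is at most $\theta\dim U/(\rho\tau)$. The quadratic form of $G_{i+1}$ is at most $2\rho\tau|u|^2$ for $u\in U'$. It is at most $\rho\tau|v|^2$ for $v\in V$, because $G_{i+1}\preceq G_i$. Therefore
$$|G_{i+1}^{1/2}(u+v)|^2\le\big(\sqrt{2\rho\tau}\,|u|+\sqrt{\rho\tau}\,|v|\big)^2\le3\rho\tau|u+v|^2.$$
By the min-max principle, $\mathsf n(G_{i+1},3\rho\tau)$ is at most the codimension of $U'\oplus V$. This proves (2).

Put $e_{i,s}=\mathbb E\,\mathsf n(G_i,3^i\rho^{i-s})$. For $i<k$ and $s\ge0$, inequality (2) gives
$$e_{i+1,s}\le e_{i,s}+\theta\rho^{-k}e_{i,s-1}.$$
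Also, $e_{i,-1}\le r$, and $e_{0,s}=0$ for $s\ge0$. By induction,
$$e_{i,s}\le\binom{i}{s+1}(\theta\rho^{-k})^{s+1}r.$$
Markov's inequality with $i=k$ completes the proof. ∎

**Lemma 4.6.** *Let $\theta>0$, and let $P_{x,y}\in\mathcal S_+^r$ satisfy $\sum_{x,y\in\mathbb F}P_{x,y}\preceq I$ and $\|P_{x,y}\|\le\theta^2$. Let $X,Y$ be $(\rho,k)$-samples with any joint distribution. For every integer $s\ge0$,*
$$\Pr\Big[\Big\|\sum_{x\in X,\,y\in Y}P_{x,y}\Big\|>4\cdot3^k\rho^{k-s}\Big]\le(q+1)2^kr\,(\theta\rho^{-k})^{s+1}.$$

*Proof.* Put $S_x=\sum_yP_{x,y}$. Let $\Pi_x$ be its spectral projection for the eigenvalues greater than $\theta$, and put $\Pi_x^\perp=I-\Pi_x$. Let $N_x$ act as $S_x^{-1/2}$ on the range of $\Pi_x$, and as zero on its orthogonal complement.

Lemma 4.5 applies to the family $(S_x\Pi_x^\perp)_x$ with the sample $X$. For each fixed $x$, it also applies to $(N_xP_{x,y}N_x)_y$ with the sample $Y$, since this family has sum $\Pi_x$ and norms at most $\theta$.

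Put $\kappa=3^k\rho^{k-s}$, and note that $S_x^{1/2}N_x=\Pi_x$. Outside the $q+1$ exceptional events, we obtain
$$\sum_{x\in X}S_x\Pi_x^\perp\preceq\kappa I,\qquad \sum_{y\in Y}\Pi_xP_{x,y}\Pi_x\preceq\kappa S_x\quad\text{for all }x.$$
Now sum the inequality
$$P_{x,y}\preceq2\Pi_xP_{x,y}\Pi_x+2\Pi_x^\perp P_{x,y}\Pi_x^\perp$$
over $X\times Y$. The result is at most $2\kappa\sum_xS_x+2\kappa I\preceq4\kappa I$. ∎

### D. Triangles in a small group

The next lemma provides a target for the hashing in every characteristic.

**Lemma 4.7.** *There is an absolute constant $C_0$ such that, for every prime $p$, the following exist:*

- *an integer $h\ge10$ and an abelian group $\mathbb G=\mathbb G_1\times\dots\times\mathbb G_{36}$, with $h<|\mathbb G_i|\le1.1h$ and $|\mathbb G|\le C_0$;*
- *a finite $\mathbb F_p$-vector space $V$ and subsets $T_g\subseteq V$, $g\in\mathbb G$, of a common density $\rho\ge1/(4|\mathbb G|)$, such that $T_{g_1}+T_{g_2}$ and $T_{g_3}+T_{g_4}$ are disjoint whenever $g_1+g_2\ne g_3+g_4$.*

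*Proof.* By the prime number theorem, we may fix an integer $h_0$ and 36 distinct primes in $(h_0,1.1h_0]$. Let $N$ be their product.

If $p\ge2N$, take $h=h_0$, $\mathbb G=\mathbb Z_N$ and $V=\mathbb F_p$. For $0\le g<N$, let $T_g$ consist of $\lfloor p/(2N)\rfloor$ consecutive residues, starting at $\lceil gp/N\rceil$. Its density is at least $1/(4N)$. The set $T_g+T_{g'}$ lies in the arc
$$\big[(g+g')p/N,\ (g+g'+1)p/N\big)$$
of $\mathbb R/p\mathbb Z$. Different residues $g+g'$ modulo $N$ give disjoint arcs.

If $p<2N$, let $p^e$ be the least power of $p$ that is at least $11$. Take $h=p^e-1$, $\mathbb G_i=\mathbb F_p^e$, $V=\mathbb G$ and $T_g=\{g\}$. Only finitely many primes fall under this case. ∎

We now recall a construction of Cohn, Kleinberg, Szegedy and Umans [19, Proposition 5.2 and Lemma 5.4]. For a positive integer $k$, put $D=12k$. Arrange the factors of $\mathbb G^k$ in $D$ blocks of three, and number the factors in each block modulo three. In every factor, label $h$ distinct nonzero elements by $[h]$.

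For $\sigma\in\{0,1\}^D$, $u\in[h]^D$ and $l\in\{1,2,3\}$, define $\gamma_l(\sigma,u)\in\mathbb G^k$ as follows. In block $e$, it has the element labeled $u_e$ in factor $l+\sigma_e$, and zero in the other two factors. Put
$$\gamma_{ll'}(\sigma,u,u')=\gamma_l(\sigma,u)-\gamma_{l'}(\sigma,u').$$

**Lemma 4.8** ([19]). *We have*
$$\gamma_{12}(\sigma,u_1,u_2)+\gamma_{23}(\sigma',u_2',u_3)+\gamma_{31}(\sigma'',u_3',u_1')=0$$
*if and only if $\sigma=\sigma'=\sigma''$ and $u_l=u_l'$ for $l=1,2,3$. In particular, $\gamma_{12}$, $\gamma_{23}$ and $\gamma_{31}$ are injective.*

*Proof.* Suppose that the sum is zero. In block $e$, each summand vanishes in exactly one factor, namely $\sigma_e$, $1+\sigma'_e$ and $2+\sigma''_e$, respectively. These three residues cannot all coincide. If exactly two coincide, that factor contains exactly one nonzero summand, which is impossible.

Hence the residues are distinct, and $\sigma_e+\sigma'_e+\sigma''_e\equiv0\pmod3$. This forces $\sigma_e=\sigma'_e=\sigma''_e$. Comparing the individual factors now gives $u_l=u'_l$. The converse is immediate. Injectivity follows by completing a given summand to a zero sum. ∎

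### E. The rank bound

**Theorem 4.9.** *There is an absolute constant $C$ such that, for every prime power $q$,*
$$\operatorname{rank}_{\rm psd}M_q\ge q^2\,2^{-C\sqrt{\log q}}.$$

*Proof.* Since $M_q\ne0$, it suffices to consider large $q$. Apply Lemma 4.7 to the characteristic $p$ of $\mathbb F$, and put
$$k=\lceil\sqrt{\log q}\,\rceil,\qquad \lambda=\log(4C_0),\qquad s=\lfloor k/\lambda\rfloor,\qquad\theta=2^{-6\lambda k}.$$
As $\rho\ge2^{-\lambda}$, we have
$$\rho^{-s}\le2^k,\qquad(\theta\rho^{-k})^{s+1}\le2^{-5k^2}\le q^{-5}.\tag{3}$$
Suppose that $r=\operatorname{rank}_{\rm psd}M_q\le\theta^2q^2$, and take the factorization of Lemma 4.1. It is enough to derive a contradiction.

*Step 1: the cells.* Choose $\mathbb F_p$-linear maps $\ell_i:\mathbb F\to V$ and shifts $t_i,t_i'\in V$ independently and uniformly, for $i\in[k]$. For $g\in\mathbb G^k$, put
$$X_g=\{x:\ell_i(x)+t_i\in T_{g_i}\text{ for all }i\},\qquad Y_g=\{y:\ell_i(y)+t'_i\in T_{g_i}\text{ for all }i\},$$
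$$Z_g=\bigcup_{g+g'+g''=0}-(X_{g'}+Y_{g''}).$$
Every $X_g$ and every $Y_g$ is a $(\rho,k)$-sample. The sumset condition of Lemma 4.7 implies that the sets $T_g$ are pairwise disjoint, and hence so are the sets $X_g$ and the sets $Y_g$. Applied to $\ell_i(x+y)+t_i+t'_i$, it also shows that the sets $Z_g$ are pairwise disjoint.

Fix $u_0\in[h]^D$, and write $\gamma^0_{ll'}=\gamma_{ll'}(\mathbf 0,u_0,u_0)$. We require three properties:

- (a) $\|q^{-2}\sum_{X_g\times Y_{g'}}B_{x,y}\|\le4\cdot3^k\rho^{k-s}$ for all $g,g'$;
- (b) $|X_g|,|Y_g|\ge q\rho^k/2$ for all $g$;
- (c) $0\in X_{\gamma^0_{12}}$ and $0\in Y_{\gamma^0_{23}}$.

Both $|\mathbb G|^k$ and $\rho^{-k}$ are $q^{o(1)}$, uniformly in $p$. By Lemma 4.6 and (3), property (a) fails with probability at most $q^{-2+o(1)}$. Each cardinality in (b) has mean $q\rho^k$ and, by pairwise independence, variance at most $q\rho^k$. So (b) fails with probability at most $q^{-1+o(1)}$. Property (c) holds with probability $\rho^{2k}=q^{-o(1)}$.

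Thus, for large $q$, some choice has all three properties. Fix it. Note that (c) gives $0\in Z_{\gamma^0_{31}}$.

*Step 2: the averaged factors.* Choose $U\subseteq[h]^D$ whose size is a multiple of five and at least $h^D/2$. Put
$$\Omega_1=(\{0,1\}^D\setminus\{\mathbf 0\})\times U,\qquad\Omega_2=\Omega_3=U.$$
Their product $\Omega$ has at least $4096^kh^{36k}/16$ elements. For $\omega=((\sigma,u_1),u_2,u_3)\in\Omega$, let $B(\omega)$ be the average of $B_{x,y}$ over
$$X_{\gamma_{12}(\sigma,u_1,u_2)}\times Y_{\gamma_{23}(\sigma,u_2,u_3)}.\tag{4}$$
By (a), (b), (3) and $1.1^{36}<31$,
$$\|B(\omega)\|\le16\cdot3^k\rho^{-k-s}\le16(24|\mathbb G|)^k\le16\cdot744^kh^{36k}\le256\cdot5^{-k}|\Omega|.\tag{5}$$

*Step 3: the inequalities.* Let $\chi_l:\Omega_l\to\Sigma$ be arbitrary colorings. For $\sigma\ne\mathbf 0$ and $u_1,u_2,u_3\in U$, set
$$\begin{aligned}
w_1&=W_{12}(\chi_1(\sigma,u_1),\chi_2(u_2))&&\text{on }X_{\gamma_{12}(\sigma,u_1,u_2)},\\
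w_2&=W_{23}(\chi_2(u_2),\chi_3(u_3))&&\text{on }Y_{\gamma_{23}(\sigma,u_2,u_3)},\\
w_3&=W_{13}(\chi_1(\sigma,u_1),\chi_3(u_3))&&\text{on }Z_{\gamma_{31}(\sigma,u_3,u_1)}.
\end{aligned}$$
Let $w_1,w_2,w_3$ vanish on $X_{\gamma^0_{12}}$, $Y_{\gamma^0_{23}}$, $Z_{\gamma^0_{31}}$, respectively. Give them the default value $24$ everywhere else. The functions are well defined by injectivity and disjointness, and they vanish at zero.

Suppose that $x+y+z=0$. If a default value occurs, then $w_1(x)+w_2(y)+w_3(z)\ge24-16$. Otherwise, $x\in X_g$, $y\in Y_{g'}$ and $z\in Z_{g''}$ for three of the listed cells. Since also $z\in Z_{-g-g'}$, we have $g+g'+g''=0$. By Lemma 4.8, the sum of the three values is either zero or a value of $\varphi$. Hence $w$ is admissible.

On the set (4), this sum equals $\varphi(\chi_1(\sigma,u_1),\chi_2(u_2),\chi_3(u_3))$. Therefore $A=A_w$ satisfies the hypothesis of Lemma 4.4.

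Finally, $\log(r|\Omega|)=O(k^2)$. Lemma 4.4 and (5) give $5^k=O(k^{18})$, which is false for large $q$. ∎

## V. Codes over $\mathbb F_q$

**Definition 5.1.** A set $\mathcal J_0$ of rows of $H$ is *separated* if these rows have weight at least three, their supports are pairwise disjoint, and every other row has at least two nonzero entries outside $\bigcup_{j\in\mathcal J_0}\mathcal I_j$.

For example, if $H$ consists of one row of weight at least three, that row forms a separated set. We can now prove our main results, with $C$ as in Theorem 4.9.

**Theorem 5.1.** *Let $\mathcal J_0$ be a separated set of rows of a matrix $H$ over $\mathbb F_q$, and let*
$$\mathcal P(H)\subseteq\mathcal Q\subseteq\mathcal K^\delta(H),\qquad\delta=10^{-6}.$$
*Every semidefinite description of $\mathcal Q$ has size at least $|\mathcal J_0|\,q^2\,2^{-C\sqrt{\log q}}$. In particular, this holds for $\mathcal Q=\mathcal P(H)$ and for $\mathcal Q=\mathcal K(H)$.*

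*Proof.* For each $j\in\mathcal J_0$, fix three positions $i_1,i_2,i_3\in\mathcal I_j$. For an admissible $w$, define
$$\Lambda_{j,w}(F)=\sum_{l=1}^3\sum_{\alpha\ne0}w_l(H_{j,i_l}\alpha)f_{i_l}^{(\alpha)}+24\sum_{i\in\mathcal I_j\setminus\{i_1,i_2,i_3\}}\ \sum_{\alpha\ne0}f_i^{(\alpha)}.$$
This function is nonnegative at $E(c)$ whenever $cH_j^T=0$. If $c$ vanishes at the other positions of $\mathcal I_j$, this follows from admissibility. Otherwise, the second sum is at least $24$ and the first is at least $-24$.

So $\Lambda_{j,w}\ge0$ on $\mathcal K(H_j)$. Its coefficients have absolute value at most $24$. By Definition 2.2, the linear function
$$\Lambda_{j,w}(F)+24\delta\sum_{i\in\mathcal I_j}\sum_{\alpha\ne0}f_i^{(\alpha)}\tag{6}$$
is nonnegative on $\mathcal Q$.

Next, put $\mathcal I_0=\bigcup_{j\in\mathcal J_0}\mathcal I_j$. For $j\in\mathcal J_0$ and $x+y+z=0$, define a word $c$ on $\mathcal I_0$ by
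$$(H_{j,i_1}c_{i_1},\ H_{j,i_2}c_{i_2},\ H_{j,i_3}c_{i_3})=(x,y,z),$$
with all other symbols zero. Let $F_{j,x,y}$ agree with $E(c)$ in the columns $\mathcal I_0$, and have all its other entries equal to $1/q$.

We claim that $F_{j,x,y}\in\mathcal P(H)$. Given any row of $H$, extend $c$ to a uniformly random solution of that row. Each symbol outside $\mathcal I_0$ is then uniform on $\mathbb F$. Indeed, a row in $\mathcal J_0$ is already satisfied, and any other row involves at least two symbols outside $\mathcal I_0$. Thus $F_{j,x,y}$ is the expectation of $E(c)$, and the claim follows.

The values of the functions (6) at the points $F_{j,x,y}$ form a block-diagonal matrix with $|\mathcal J_0|$ blocks equal to $M_q$. Apply Theorems 3.2 and 4.9. ∎

**Theorem 5.2.** *Let $H$ be an $m\times n$ matrix over $\mathbb F_q$ with row weights between $3$ and $d_c$, and column weights between $1$ and $d_v$. Suppose that its Tanner graph has no four-cycles. Then $\mathcal K(H)$ and $\mathcal P(H)$ have linear descriptions of size at most $d_c\,mq^2$. Every semidefinite description of a set $\mathcal Q$ with $\mathcal P(H)\subseteq\mathcal Q\subseteq\mathcal K^\delta(H)$ has size at least*
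$$\frac{m\,q^2}{(d_cd_v)^2}\,2^{-C\sqrt{\log q}}.$$
*Hence, for bounded $d_c$ and $d_v$, the least size of a linear or semidefinite description of $\mathcal K(H)$ or $\mathcal P(H)$ is $m\,q^{2-o(1)}$ as $q\to\infty$, uniformly in $H$.*

*Proof.* The upper bound is Theorem 3.1. At most $(d_cd_v)^2$ checks lie within distance four of a given check in the Tanner graph. We can therefore choose greedily a set $\mathcal J_0$ of at least $m/(d_cd_v)^2$ checks at pairwise distance greater than four.

Their supports are disjoint. Any other check meets at most one of these supports, and in at most one position, because there are no four-cycles. Hence $\mathcal J_0$ is separated, and Theorem 5.1 applies. ∎

These bounds also apply to any relaxation that decodes the zero word whenever the LP decoder does. Suppose that $\mathcal Q\supseteq\mathcal P(H)$, and that every linear cost whose unique minimizer over $\mathcal P(H)$ is zero is also minimized over $\mathcal Q$ at zero. Then $\mathcal Q\subseteq\mathcal K(H)$. Otherwise, we could separate a point of $\mathcal Q$ from $\mathcal K(H)$ and add a small positive constant to all coefficients of the separating function, obtaining a cost that violates the assumption.
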